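\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\def\Vc{\mathcal V}\def\Ec{\mathcal E}\def\Gc{\mathcal G}
\def\Mc{\mathcal M}\def\Nc{\mathcal N}\def\Pc{\mathcal P}
\def\Lc{\mathcal L}\def\Fc{\mathcal F}\def\Sc{\mathcal S}
\def\Rbb{\mathbb R}\def\one{\mathbf 1}\def\eps{\varepsilon}
\def\cconv{\overline{\operatorname{conv}}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Security Allocation in Nonlinearly Coupled Networks: From Dominating Sets to Almost Equitable Partitions and Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks where monitors must be placed to bound the impact of a stealthy attack of unconstrained energy on one vertex of a network of scalar subsystems. For linear diffusive couplings and large self-loop gains, the known answer is a dominating set. We show that arbitrarily weak nonlinearities can destroy this answer, and we determine what replaces it. First, let the gains be equal and let all edges share an odd monotone coupling that grows like a power larger than two, such as $v+\eps v^3$. Then the trajectories that the adversary can approximate in mean square are exactly those that are constant on the cells of an almost equitable partition. On almost all unweighted graphs, an energy monitor is therefore needed at every vertex. Second, for an open dense set of odd symmetric couplings with nearly constant slopes, and for all positive gains, the admissible monitor sets are exactly the vertex covers. With a common alarm threshold and vanishing nonlinearity, the resulting Stackelberg game is solved by a random-walk centrality and minimum vertex covers. Finally, for arbitrary globally Lipschitz couplings, we give a local condition that is necessary for bounded impact and is sufficient at large gains.
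\end{abstract}

\section{Introduction}
The operator of a power grid or a water network can usually watch only some of its vertices. An adversary who has compromised one vertex may then try to damage another while every watched signal stays below its alarm threshold. The largest damage achievable in this way is measured by the output-to-output gain \cite{TSJ}; see \cite{review} for a survey. A basic design question is which monitor sets keep it finite.

Nguyen, Teixeira, and Medvedev \cite{NTM} answered this question for linear diffusive networks. Once the self-loop gains are large enough, the impact is bounded for every attack vertex and every target if, and only if, the monitors form a dominating set. They then select a dominating set through a Stackelberg game, and propose as future work to describe its solution by centrality measures. Subsequent studies treat several attack vertices with bounded energy \cite{NAT} and give centrality-based heuristics \cite{NHT,Katz}.

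All of these allocation results assume linear couplings, although physical flows are rarely linear. Stealthy attacks on nonlinear plants have been studied \cite{KP}, but we know of no characterization of admissible monitor sets in that setting. There is a reason to expect a different answer. A linear coupling sends the same signal, up to scale, to every neighbor of the attacked vertex, so one monitored neighbor speaks for all of them. Nonlinear couplings may let the adversary address the neighbors separately, and then use them to address their own neighbors.

This connects the problem to network controllability. In linear consensus networks, almost equitable partitions obstruct controllability, but their absence does not guarantee it \cite{RJME,ZCC,AG17}. Symmetry obstructions persist for nonlinear protocols \cite{AG14}. In the other direction, Sun and Motter \cite{SM} noted that unequal nonlinear couplings can make a three-vertex star controllable. Cuneo and Eckmann \cite{CE} gave sufficient conditions for polynomial oscillator networks, based on inequivalent forces and on the topology. Controllability alone does not decide stealthiness, which constrains the entire trajectory. Rissel and Tucsnak \cite{RT} showed that approximate tracking of the full state is impossible for underactuated linear systems, and obtained it in a weak norm for certain quadratic systems.

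In this paper, we keep the adversary and the monitors of \cite{NTM} and let the couplings be nonlinear. We make four contributions.
\begin{enumerate}
\item For a common odd monotone coupling of growth order $q>1$ and equal gains, we determine the $\Lc_p$-closure, $1\le p<q$, of the trajectories that one attacked vertex can produce (Theorem~\ref{th:track}). An almost equitable partition is the only obstruction, both to tracking and to approximate controllability. For $q>2$ this gives the exact impact (Theorem~\ref{th:impact}). On almost all unweighted graphs, the only admissible monitor set is then the whole vertex set.
\item For all globally Lipschitz couplings, we give conditions for bounded impact and for finite gain that are necessary, and are sufficient at large self-loop gains (Theorem~\ref{th:local}). The theorem of \cite{NTM} is the linear case.
\item For generic odd symmetric couplings with nearly constant slopes, the adversary takes over the whole unmonitored component that contains the attack vertex (Theorem~\ref{th:takeover}). For any gains, the admissible sets are exactly the vertex covers (Theorem~\ref{th:cover}).
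\item With a common threshold, the impact for those couplings converges to an explicit hitting-probability formula as the nonlinearity vanishes. This yields an exact centrality rule for the limiting Stackelberg game (Theorem~\ref{th:game}).
\end{enumerate}
Two of our tools are classical: the saturation and scaling method \cite{JK,AS,GHM}, used in Lemma~\ref{lem:jump}, and chattering controls \cite{Gam}, used in Lemma~\ref{lem:chat}. The main new steps are the classification of invariant subspaces in Lemma~\ref{lem:inv} and the propagation of control from vertex to vertex in Theorem~\ref{th:takeover}.

Section~\ref{sec:prob} sets up the problem. Sections~\ref{sec:super} and~\ref{sec:lip} treat superlinear and Lipschitz couplings. Section~\ref{sec:game} solves the game, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} $\Gc=(\Vc,\Ec)$ is a connected undirected graph on $N\ge2$ vertices. Its weights $w_{ij}=w_{ji}$ are positive on edges and zero elsewhere. We write $\Nc_i$ for the neighbors of $i$ and $\Vc_{-a}=\Vc\setminus\{a\}$. For $P\subseteq\Vc$, the set $\partial P$ consists of the vertices outside $P$ with a neighbor in $P$. Further, $\one_P$ is the indicator vector, $e_i=\one_{\{i\}}$, $x_P=(x_i)_{i\in P}$, and $d_P(i)=\sum_{j\in P}w_{ij}$. Products of vectors are entrywise, and $|\cdot|$ is the Euclidean norm or the cardinality. On a horizon $[0,T]$, $\norm{y}^2=\frac1T\int_0^T|y|^2dt$, $\norm{y}_\infty$ is the supremum norm, and $\Sc$ is the set of smooth real functions that vanish near $t=0$. The closed convex hull is $\cconv$.

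\section{Problem Description}\label{sec:prob}
We first describe the network and then the objectives of the two players.

\subsection{Networked control system under attacks}
An adversary injects a signal $\zeta\in\Lc_2[0,T]$ at one vertex $a$:
\begin{align}
\dot x&=F(x)+e_a\zeta,\qquad x(0)=0,\label{sys}\\
F_i(x)&=-\theta_ix_i+\sum_{j\in\Nc_i}f_{ij}(x_j-x_i).\nonumber
\end{align}
The self-loop gains $\theta_i$ are positive. The couplings $f_{ij}$ are locally Lipschitz, with $f_{ij}(0)=0$. The model of \cite{NTM} is $f_{ij}(v)=v$.

We call the couplings \emph{passive} if $f_{ij}=f_{ji}$ is odd and nondecreasing. Summing over edges then gives
\begin{align}
(x-x')^\top\big(F(x)-F(x')\big)\le0.\label{mono}
\end{align}
All couplings below are passive or globally Lipschitz, so solutions exist on $[0,T]$.

\subsection{Stealthy attack model and defense cost}
The defender chooses a monitor set $\Mc\subseteq\Vc$ with alarm threshold $\delta>0$. Following \cite{NTM}, the worst-case impact on a target $\rho\in\Vc_{-a}$ is
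\begin{align*}
J^T_\rho(a,\Mc)&=\sup_\zeta\big\{\norm{x_\rho}^2:\ \norm{x_m}^2\le\delta\ \ \forall m\in\Mc\big\},\\
J_\rho(a,\Mc)&=\sup_{T>0}J^T_\rho(a,\Mc).
\end{align*}
Let $\pi_a$ be a positive probability distribution on $\Vc_{-a}$, and let $\mathfrak c$ be a finite nondecreasing sensor cost. The defender moves first and minimizes
\begin{align}
\mathfrak c(|\Mc|)+\max_{a\in\Vc}\sum_{\rho\in\Vc_{-a}}\pi_a(\rho)J_\rho(a,\Mc)\label{cost}
\end{align}
subject to a budget $|\Mc|\le n_s$.

\begin{Definition}
The set $\Mc$ is \emph{admissible} if $J_\rho(a,\Mc)<\infty$ for all $a$, all $\rho\ne a$, and all $\delta>0$. It has \emph{finite gain} if, moreover, $J_\rho(a,\Mc)\le K\delta$ with $K$ independent of $\delta$.
\end{Definition}

For linear couplings the two notions coincide. Neither changes if the monitors have different thresholds in fixed ratios.

\begin{Remark}
As in \cite{NTM}, the adversary knows the model and its energy is unconstrained. Most attacks below use large excursions of the state. Remark~\ref{rem:small} and Section~\ref{sec:tri} show that domination can also fail when the states stay bounded.
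\end{Remark}

\section{Monitor Sets under Superlinear Couplings}\label{sec:super}
In this section, all edges obey the same law. We identify the trajectories available to the adversary and then deduce the impact.

\begin{Assumption}\label{as:super}
The couplings are passive, $f_{ij}=w_{ij}f$, and $f(v)/v^q\to c$ as $v\to\infty$, for some real $q>1$ and $c>0$.
\end{Assumption}

The main example is $f(v)=v+\eps v^3$ with any $\eps>0$.

\subsection{Almost equitable partitions}
\begin{Definition}[\cite{ZCC,AG17}]
A partition of $\Vc$ is \emph{almost equitable} if $d_P$ is constant on $P'$ for any two distinct cells $P,P'$. Its \emph{cell space} consists of the vectors that are constant on every cell. It is \emph{discrete} if all cells are singletons.
\end{Definition}

Start from the cells $\{a\}$ and $\Vc_{-a}$. As long as some $d_P$ is not constant on a cell $P'\neq P$, split $P'$ according to its values. By induction, every almost equitable partition with the cell $\{a\}$ refines each stage. The procedure therefore ends, in polynomial time, at the coarsest such partition. We denote it by $\Pc_a$ and its cell space by $X_a$.

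At large amplitudes, the network is governed by the map
\begin{align*}
\Phi_i(x)=\sum_jw_{ij}\,\phi(x_j-x_i),\qquad\phi(v)=|v|^q\operatorname{sgn}v.
\end{align*}
The next lemma is false for $q=1$, as Section~\ref{sec:path} shows.

\begin{Lemma}\label{lem:inv}
Let $q>1$. If a subspace $X\subseteq\Rbb^N$ contains $e_a$ and $\Phi(X)\subseteq X$, then $X$ is the cell space of an almost equitable partition with the cell $\{a\}$. In particular, $X\supseteq X_a$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:inv}.\end{proof}

Fix $p\in[1,q)$. We call $h\in\Rbb^N$ a \emph{jump} if, for every initial state $x^0\in\Rbb^N$ and every $\eta>0$, some attack of duration $\tau<\eta$ achieves
\begin{align*}
|x(\tau)-x^0-h|<\eta,\qquad\int_0^\tau|x|^p\,dt<\eta.
\end{align*}
We refer to $\eta$ as the tolerance. The integral includes the attacked vertex and all monitors.

\begin{Lemma}\label{lem:jump}
Under Assumption~\ref{as:super}, and for any gains, every $h\in X_a$ is a jump.
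\end{Lemma}
\begin{proof}See Appendix~\ref{app:jump}.\end{proof}

\subsection{Attainable trajectories and the exact impact}
The network is \emph{approximately controllable} from $a$ if any initial state can be steered arbitrarily close to any final state at time $T$.

\begin{Theorem}\label{th:track}
Suppose that Assumption~\ref{as:super} holds and that the gains are equal. Let $T>0$ and $1\le p<q$.
\begin{enumerate}
\item The closure in $\Lc_p([0,T];\Rbb^N)$ of the set of trajectories of \eqref{sys} is $\Lc_p([0,T];X_a)$.
\item The network is approximately controllable from $a$ if, and only if, $\Pc_a$ is discrete.
\end{enumerate}
If $\Pc_a$ is discrete, both conclusions hold for arbitrary gains.
\end{Theorem}
\begin{proof}
Let $x\in X_a$ take the value $s_P$ on the cell $P$. With a common gain $\theta$, every $i$ in a cell $P'$ has
\[
F_i(x)=-\theta s_{P'}+\sum_{P\ne P'}d_P(i)f(s_P-s_{P'}).
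\]
Thus $F(X_a)\subseteq X_a$. If $\Pc_a$ is discrete, this inclusion is trivial for any gains. Since $e_a\in X_a$, trajectories from the origin stay in $X_a$. This gives one inclusion in 1) and necessity in 2).

For the other inclusion, it suffices to approximate a continuous $r:[0,T]\to X_a$. Let $n>1/T$. At each time $t_k=kT/n$, $0\le k<n$, perform the jump $r(t_k)-x(t_k)\in X_a$ with tolerance $n^{-2}$. Then set $\zeta=0$ until $t_{k+1}$. Together, the jumps contribute $O(1/n)$ to $\int|x-r|^p$. While $\zeta=0$, the norm $|x|$ does not increase, by \eqref{mono}. Hence $|x|\le\norm r_\infty+1$ on these intervals, and $|\dot x|$ is bounded there independently of $n$. It follows that $x-r\to0$ uniformly on them, which proves 1).

If $X_a=\Rbb^N$, jump to the desired final state at time $T-\eta$ with tolerance $\eta$, and then set $\zeta=0$. The final error is $O(\eta)$, which proves 2).
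\end{proof}

\begin{Remark}
The range $p<q$ is sharp. Let $i$ lie in a cell $P\ne\{a\}$. Monotonicity gives $\frac d{dt}|x_i|\le\sum_{j\notin P}w_{ij}|f(x_j)|$, and $|f(v)|\le K(|v|+|v|^q)$ for some $K$. So the constant reference $\one_P$ cannot be approximated in $\Lc_q$.
\end{Remark}

For $q>2$, Theorem~\ref{th:track} applies to the norm that the monitors measure.

\begin{Theorem}\label{th:impact}
Suppose that Assumption~\ref{as:super} holds with $q>2$. Let $P$ be the cell of $\Pc_a$ that contains $\rho$, and let $T,\delta>0$.
\begin{enumerate}
\item If $P\cap\Mc=\emptyset$, then $J^T_\rho(a,\Mc)=\infty$ for any gains.
\item If $P\cap\Mc\ne\emptyset$ and the gains are equal, then $J^T_\rho(a,\Mc)=\delta$.
\end{enumerate}
\end{Theorem}
\begin{proof}
In case 2), $x_\rho$ coincides with a monitored state, so $J^T_\rho\le\delta$. Tracking $(1-\eta)\sqrt\delta\,\one_P$ for small $\eta$ gives equality.

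In case 1), let $r=\tau^{-1}\one_P$ on $[T-\tau,T]$ and $r=0$ before. Let $x'$ denote the response of the network with all gains equal to one. By Theorem~\ref{th:track}, some $\zeta$ gives $\int_0^T|x'-r|^2\le\tau$. Apply the same $\zeta$ to the actual network. With $K=\max_i|\theta_i-1|$, inequality \eqref{mono} yields
\[
|x(t)-x'(t)|\le K\int_0^t|x'|\,ds .
\]
As $\tau\to0$, the right side is $O(\sqrt\tau)$ for $t\le T-\tau$ and $O(1)$ afterwards. Hence $\int_0^T|x-r|^2=O(\tau)$. Since $r_\Mc=0$ and $\int_0^Tr_\rho^2=1/\tau$, the claim follows.
\end{proof}

Case 1) applies even when $a$ itself and all neighbors of $\rho$ are monitored. It is the typical case for the random graphs used as a benchmark in \cite{NTM}, which have dominating sets of size $O(\log N)$.

\begin{Proposition}\label{prop:rand}
Let $\Gc$ be an unweighted Erd\H{o}s--R\'enyi graph with edge probability $1/2$. With probability tending to one as $N\to\infty$, $\Pc_a$ is discrete for every $a$. Under Assumption~\ref{as:super} with $q>2$, the only admissible monitor set is then $\Vc$, whatever the gains.
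\end{Proposition}
\begin{proof}See Appendix~\ref{app:rand}.\end{proof}

\subsection{Amplitude monitors}
The above attacks cross the monitors in short, tall pulses. The defender can exclude them by testing amplitudes as well.

\begin{Proposition}\label{prop:amp}
Let the couplings be passive, let $\sigma>0$, and suppose that $\norm{x_m}_\infty\le\sigma$ for all $m\in\Mc$.
\begin{enumerate}
\item If every path from $a$ to $\rho$ meets $\Mc$, endpoints included, then $\norm{x_\rho}_\infty\le\sigma$.
\item Let $f_{ij}=f$ on all edges, and let all gains equal $\theta>2\Delta f(4\sigma)/\sigma$, where $\Delta$ is the maximum degree. If $\Mc$ is a dominating set, then $\norm{x_\rho}_\infty\le2\sigma$ for all $\rho\ne a$.
\end{enumerate}
\end{Proposition}
\begin{proof}See Appendix~\ref{app:amp}.\end{proof}

Part 2) relies on the couplings being identical. We next show that small differences between edges can defeat a dominating set under either type of monitor.

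\section{Monitor Sets under Lipschitz Couplings}\label{sec:lip}
Throughout this section the couplings are globally Lipschitz. They need not be passive unless stated. For a vertex $u$, define
\begin{align*}
g_u(v)=\big(f_{ju}(v)\big)_{j\in\Nc_u},\qquad H_u=\cconv g_u(\Rbb)\subseteq\Rbb^{\Nc_u}.
\end{align*}
These vectors are extended by zeros when needed. The set $H_u$ contains $0$. It describes the average inputs that $u$ can deliver to its neighbors by oscillating quickly, as the following form of the chattering lemma \cite{Gam} makes precise.

\begin{Lemma}\label{lem:chat}
Let $G:\Rbb\times[0,T]\to\Rbb^n$ be Lipschitz and $Z\subseteq\Rbb$. Let $b$ be continuous, with $b(t)\in\cconv G(Z,t)$ for all $t$. For every $\eta>0$ there is $v\in\Sc$ such that
\[
\Big|\int_0^t\big(G(v(s),s)-b(s)\big)ds\Big|\le\eta\quad\forall t\in[0,T].
\]
Moreover, $v$ takes values in the convex hull of $Z\cup\{0\}$, and $v(t)\in Z$ outside a set of measure at most $\eta$.
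\end{Lemma}
\begin{proof}See Appendix~\ref{app:chat}.\end{proof}

The adversary can impose any $v\in\Sc$ as the trajectory $x_a$. It solves the other equations with $x_a=v$ and reads $\zeta$ off the equation of vertex $a$.

\subsection{A local condition on the monitor set}
Consider the following conditions at a vertex $a\notin\Mc$:
\begin{itemize}
\item[(B)] the set $\{z\in H_a: z_\Mc=0\}$ is bounded;
\item[(G)] there is $K$ such that $|z|\le K|z_\Mc|$ for all $z\in H_a$.
\end{itemize}

\begin{Theorem}\label{th:local}
Let the couplings be globally Lipschitz.
\begin{enumerate}
\item For any gains, admissibility requires (B) at every $a\notin\Mc$, and finite gain requires (G) at every $a\notin\Mc$.
\item After a sufficiently large common offset $\theta_0$ is added to the gains, both conditions are also sufficient.
\end{enumerate}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

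The offset is the same design step as in \cite{NTM}. For odd couplings, condition (G) becomes linear algebra.

\begin{Corollary}\label{cor:span}
For odd globally Lipschitz couplings, (G) holds at $a$ if, and only if, every $f_{ja}$, $j\in\Nc_a$, is a linear combination of the functions $f_{ma}$, $m\in\Nc_a\cap\Mc$.
\end{Corollary}
\begin{proof}
The set $H_a$ is convex and symmetric, so its positive multiples fill the span of $g_a(\Rbb)$. Thus (G) says that $z\mapsto z_\Mc$ is injective on this span. Equivalently, each $z_j$ is a linear function of $z_\Mc$ there.
\end{proof}

If the couplings at each vertex are nonzero multiples of one function, this is the dominating-set condition of \cite{NTM}. If they are linearly independent, all neighbors of each unmonitored vertex must be monitored. In other words, $\Mc$ must be a \emph{vertex cover}: it must contain an endpoint of every edge.

\begin{Remark}\label{rem:small}
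Suppose that these couplings are also real analytic. Their linear relations are then the same on $[-\nu,\nu]$ as on $\Rbb$, for every $\nu>0$. If (G) fails, the attack in Appendix~\ref{app:local} can therefore be run with $Z=[-\nu,\nu]$. The gain is thus infinite already on trajectories confined to an arbitrarily small neighborhood of the origin.
\end{Remark}

\subsection{Taking over a component}
Theorem~\ref{th:local} concerns the neighbors of $a$. We now show that the attack can travel any distance.

\begin{Definition}
A vertex $u$ is \emph{free} if no nontrivial linear combination of the functions $f_{ju}$, $j\in\Nc_u$, is bounded above. Equivalently, $H_u=\Rbb^{\Nc_u}$.
\end{Definition}

\begin{Theorem}\label{th:takeover}
Let the couplings be globally Lipschitz and the gains arbitrary. Let $C\ni a$ be a connected set of free vertices, and let $r:[0,T]\to\Rbb^{\partial C}$ be continuous with $r(0)=0$. For all $\lambda,\eta>0$, some attack at $a$ achieves both of the following:
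\begin{enumerate}
\item $\norm{x_{\partial C}-r}_\infty\le\eta$;
\item $|x_u(t)|\ge\lambda$ for all $u\in C$ and all $t$ outside a set of measure at most $\eta$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By density we may take the components of $r$ in $\Sc$. With $k_i(t)=e^{-\theta_it}$, each vertex $i\neq a$ obeys
\begin{align}
x_i=k_i*\sum_{j\in\Nc_i}f_{ij}(x_j-x_i).\label{volt}
\end{align}
For a set $U\not\ni a$, these equations determine $x_U$ from $x_{\partial U}$. If $\bar x$ satisfies them on $U$ up to an additive residual $\varrho$, Gr\"onwall's inequality gives
\begin{align}
\norm{x_U-\bar x_U}_\infty\le K\big(\norm{x_{\partial U}-\bar x_{\partial U}}_\infty+\norm\varrho_\infty\big).\label{gron}
\end{align}
Here $K$ depends only on $T$ and the network, and not on the size of the signals.

Order $C$ as $u_1=a,u_2,\dots$ so that each $C_n=\{u_1,\dots,u_n\}$ is connected. Put $C_0=\emptyset$, $S_0=\{a\}$, and $S_n=\partial C_n$ for $n\ge1$. Let $U_n=\Vc\setminus(C_n\cup S_n)$, so that $\partial U_n\subseteq S_n$. We prove the statement with $(C_n,S_n)$ in place of $(C,\partial C)$, by induction on $n$. The case $n=0$ holds because $x_a$ can be imposed.

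Let $u=u_{n+1}\in S_n$ and $W=\Nc_u\cap U_n$. Then
\[
S_{n+1}=(S_n\setminus\{u\})\cup W,\qquad U_{n+1}=U_n\setminus W.
\]
Given a reference $r$ on $S_{n+1}$, set $\bar x=r$ there and extend $\bar x$ to $U_{n+1}$ by solving \eqref{volt}. For $j\in W$, the input that $u$ must supply to $j$ is
\[
b_j=\dot r_j+\theta_jr_j-\sum_{l\in\Nc_j\setminus\{u\}}f_{jl}(\bar x_l-r_j).
\]
The input it actually supplies when $x_u=v$ is $G_j(v,t)=f_{ju}(v-r_j(t))$.

The function $G_j(\cdot,t)$ differs from $f_{ju}$ by a bounded amount. Let $Z=\{v:|v|\ge\lambda+1\}$. Since $u$ is free, no nonzero linear functional is bounded above on $G(Z,t)$. Hence $\cconv G(Z,t)=\Rbb^W$. Lemma~\ref{lem:chat} provides $v\in\Sc$ for any tolerance $\eta'\in(0,1)$. If $W=\emptyset$, take any $v\in\Sc$ that lies in $Z$ outside a set of measure $\eta'$.

Set $\bar x_u=v$. Then $\bar x$ satisfies \eqref{volt} exactly on $U_{n+1}$, which contains no neighbor of $u$. At $j\in W$ its residual is $k_j*(b_j-G_j(v,\cdot))$. Integration by parts bounds this by a constant times $\eta'$, and the constant does not depend on $v$.

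Apply the induction hypothesis to the reference $\bar x_{S_n}$ with tolerance $\eta'$. By \eqref{gron} on $U_n$, we get $\norm{x_{S_{n+1}}-r}_\infty=O(\eta')$. All vertices of $C_{n+1}$ have modulus at least $\lambda$ outside a set of measure $2\eta'$. Taking $\eta'$ small completes the step.
\end{proof}

The monitors on $\partial C$ can thus be made to show nearly any signals, including zero, while every vertex of $C$ is far from equilibrium almost all the time.

\begin{Remark}
The proof uses two properties of the kernels: $k_i$ is continuously differentiable, and every $r\in\Sc$ is $k_i*\tilde r$ for a continuous $\tilde r$, which above is $\dot r+\theta_ir$. Both hold for the impulse response of any nonzero strictly proper rational transfer function. Theorem~\ref{th:takeover} therefore also holds for heterogeneous single-input single-output linear subsystems of any order, coupled through their outputs $x_i$ and initially at rest.
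\end{Remark}

\subsection{Admissible monitor sets and vertex covers}
For $0<\eps<1$, let $\Fc_\eps$ be the set of families of odd, continuously differentiable couplings $f_{ij}=f_{ji}$ with
\[
|f'_{ij}(v)-w_{ij}|\le\eps w_{ij}\quad\forall v\in\Rbb.
\]
These couplings are passive. The distance between two families is $\max_{ij}\sup_v|f_{ij}'-\tilde f_{ij}'|$.

\begin{Lemma}\label{lem:gen}
For every $\eps\in(0,1)$, there is an open dense subset of $\Fc_\eps$ on which all vertices are free.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

An explicit family with all vertices free is $f_{ij}(v)=w_{ij}v\,(1+\eps(1+v^2)^{-\gamma_{ij}})$, with distinct exponents $\gamma_{ij}\in(0,1/2)$ on distinct edges.

Consider the random walk that moves from $i$ to $j$ at rate $w_{ij}$ and is killed at rate $\theta_i$. Let $h_S(i)$ be the probability that it reaches $S\subseteq\Vc$ from $i$. This is the unique solution of
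\begin{align*}
h_S(i)&=1,&&i\in S,\\
\theta_ih_S(i)&=\textstyle\sum_jw_{ij}\big(h_S(j)-h_S(i)\big),&&i\notin S.
\end{align*}
If $a\notin\Mc$, let $C$ be the component of $a$ in $\Gc-\Mc$, and put $S=\partial C$. If $a\in\Mc$, put $C=\emptyset$ and $S=\{a\}$. In both cases $S\subseteq\Mc$, and $\rho\notin C$ means that every path from $a$ to $\rho$ meets $\Mc$. Finally, define
\[
\kappa_\eps=\eps\Big(\frac{\sum_{\{i,j\}\in\Ec}w_{ij}}{(1-\eps)\min_i\theta_i}\Big)^{1/2}.
\]

\begin{Theorem}\label{th:cover}
Let the couplings belong to $\Fc_\eps$, with all vertices free, and let the gains be arbitrary.
\begin{enumerate}
\item If $\rho\in C$, then $J_\rho^T(a,\Mc)=\infty$ for all $T,\delta>0$.
\item If $\rho\notin C$, then
\begin{align}
\Big|\sqrt{J_\rho(a,\Mc)/\delta}-h_S(\rho)\Big|\le\kappa_\eps.\label{value}
\end{align}
The upper bound on $J_\rho$ holds throughout $\Fc_\eps$, without freeness.
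\end{enumerate}
In particular, $\Mc$ is admissible if, and only if, it is a vertex cover.
\end{Theorem}
\begin{proof}
Let $U=\Vc\setminus(C\cup S)$. For 1), apply Theorem~\ref{th:takeover} with $r=0$. By \eqref{gron} with $\bar x=0$, all states on $S\cup U\supseteq\Mc$ are uniformly $O(\eta)$. Meanwhile $\norm{x_\rho}^2\ge\lambda^2(1-\eta/T)$, and $\lambda$ is arbitrary.

For 2), take a stealthy attack. Let $y=x$ on $S$, and let $y_U$ solve the equations on $U$ with the linear couplings $w_{ij}v$ and $y_U(0)=0$. This linear system is positive and stable. Hence, for $i\in U$, we have $y_i=\sum_{s\in S}k_{is}*x_s$, where $k_{is}\ge0$ and $\sum_s\int_0^\infty k_{is}=h_S(i)$. Young's inequality gives
\begin{align}
\norm{y_i}\le h_S(i)\sqrt\delta\le\sqrt\delta,\qquad i\in S\cup U.\label{young}
\end{align}
Put $\xi=x-y$ on $S\cup U$, and write $\nabla$ for the difference across an edge. On an edge with coupling $f$ and weight $w$,
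\begin{align*}
\nabla\xi\,\big(f(\nabla x)-w\nabla y\big)&\ge w\big((1-\eps)(\nabla\xi)^2-\eps|\nabla\xi||\nabla y|\big)\\
&\ge-\frac{\eps^2}{4(1-\eps)}\,w(\nabla y)^2.
\end{align*}
Since $\xi_S=0$, summing over the edges within $S\cup U$ yields
\[
\frac12\frac d{dt}|\xi|^2+\sum_i\theta_i\xi_i^2\le\frac{\eps^2}{4(1-\eps)}\sum w(\nabla y)^2.
\]
Integrating and using $\norm{\nabla y}\le2\sqrt\delta$ gives $\norm{\xi_\rho}\le\kappa_\eps\sqrt\delta$. With \eqref{young}, this proves the upper bound.

For the lower bound, steer every $x_s$, $s\in S$, uniformly to within $\eta\sqrt\delta$ of $(1-\eta)\sqrt\delta\min\{t,1\}$. Theorem~\ref{th:takeover} allows this if $a\notin\Mc$, and it is immediate if $a\in\Mc$. The attack is stealthy by Proposition~\ref{prop:amp}, part 1), applied to the set $S$. As $T\to\infty$, we have $\norm{y_\rho}\ge(h_S(\rho)-2\eta)\sqrt\delta-o(1)$. Subtracting the bound on $\norm{\xi_\rho}$ and letting $\eta\to0$ proves \eqref{value}.

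Finally, $C\subseteq\{a\}$ for every $a$ exactly when $\Mc$ is a vertex cover.
\end{proof}

Together with Lemma~\ref{lem:gen}, this shows that a monitor set is admissible for all couplings in $\Fc_\eps$ exactly when it is a vertex cover, however small $\eps$ is. Any other dominating set has zero robustness margin against slope uncertainty.

\section{Stackelberg Security Game}\label{sec:game}
We now consider a defender who trusts the linear model only up to an arbitrarily small slope error.

\subsection{Game setup}
The \emph{limiting game} is \eqref{cost} with $J_\rho$ replaced by $\lim_{\eps\downarrow0}\sup_{\Fc_\eps}J_\rho$. By Theorem~\ref{th:cover}, this limit is $\delta h_S(\rho)^2$ if $\rho\notin C$ and is infinite otherwise. For a vertex cover, $S=\{a\}$ when $a\in\Mc$ and $S=\Nc_a$ when $a\notin\Mc$. The expected impact of an attack at $a$ therefore takes one of two values:
\begin{align*}
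\alpha_a&=\delta\sum_{\rho\ne a}\pi_a(\rho)h_{\{a\}}(\rho)^2&&\text{if }a\in\Mc,\\
\beta_a&=\delta\sum_{\rho\ne a}\pi_a(\rho)h_{\Nc_a}(\rho)^2&&\text{if }a\notin\Mc.
\end{align*}
Neither depends on the positions of the other monitors. The number $\beta_a$ is the centrality that governs the game.

\subsection{Stackelberg optimal action}
Label the vertices so that $\beta_1\ge\dots\ge\beta_N$, and set $\beta_{N+1}=0$. For $0\le k\le N$, let $\Mc_k$ be the union of $\{1,\dots,k\}$ and any minimum vertex cover of $\Gc-\{1,\dots,k\}$.

\begin{Theorem}\label{th:game}
The limiting game has a finite value if, and only if, $\Gc$ has a vertex cover with at most $n_s$ vertices. In that case one of the sets $\Mc_k$ is optimal, and the value is
\[
\min_{k:\,|\Mc_k|\le n_s}\Big[\mathfrak c(|\Mc_k|)+\max\big\{\max_a\alpha_a,\ \beta_{k+1}\big\}\Big].
\]
\end{Theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:cover}. A walk from $\rho\ne a$ must visit $\Nc_a$ before $a$, so $\alpha_a\le\beta_a$. Against a vertex cover $\Mc$, the best response of the adversary thus yields
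\[
\max\big\{\max_{a\in\Vc}\alpha_a,\ \max_{a\notin\Mc}\beta_a\big\}.
\]
Hence the cost of $\Mc_k$ is at most the $k$th bracket. Conversely, let $\Mc$ be a vertex cover within the budget, and let $k$ be maximal with $\{1,\dots,k\}\subseteq\Mc$. Then $|\Mc|\ge|\Mc_k|$, and either $k=N$ or $k+1\notin\Mc$. So the cost of $\Mc$ is at least the $k$th bracket.
\end{proof}

By \eqref{value}, this action is also within $2\delta\kappa_\eps(2+\kappa_\eps)$ of optimal for each fixed family in $\Fc_\eps$ whose vertices are all free.

\subsection{Computational complexity}
The centralities require $2N$ linear systems and no semidefinite program. On bipartite graphs, which include trees and grids, minimum vertex covers are obtained from maximum matchings. The limiting game is then solved in polynomial time. On general graphs, deciding whether its value is finite is the vertex cover problem, which is NP-complete \cite{Karp}. One can instead replace each minimum cover by the endpoints of a maximal matching. This gives $N+1$ candidates in polynomial time. One of them uses at most twice as many sensors as an optimal action and has no larger expected impact.

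\section{Examples}\label{sec:ex}
\subsection{Paths and complete graphs}\label{sec:path}
Take unit weights and equal gains. On the path with six vertices, the Laplacian eigenvector $(1,0,-1,-1,0,1)$ vanishes at vertex $2$. The linear network is therefore uncontrollable from that vertex. However, $\Pc_2$ is discrete. With $f(v)=v+\eps v^3$, an attack at vertex $2$ approximates any six prescribed signals in $\Lc_2$.

On the complete graph, $\Pc_a=\{\{a\},\Vc_{-a}\}$. With the same cubic coupling, a set is admissible exactly when it has at least two vertices.

\subsection{Sinusoidal power flows}
Around an operating point with phases $\varphi_i$, let
\[
f_{ij}(v)=w_{ij}\big[\sin(v+\varphi_j-\varphi_i)-\sin(\varphi_j-\varphi_i)\big].
\]
Then $g_a(v)=A\,(\sin v,\ \cos v-1)^\top$, where row $j$ of $A$ is $w_{ja}(\cos(\varphi_a-\varphi_j),\ \sin(\varphi_a-\varphi_j))$. Thus $H_a$ is the image under $A$ of a disc with $0$ on its boundary. The real multiples of this disc are dense in the plane. So (G) holds exactly when the monitored rows of $A$ span its row space.

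If the phases are distinct modulo $\pi$, any two rows are independent. At large gains, $\Mc$ then has finite gain exactly when each $a\notin\Mc$ has at least $\min\{2,|\Nc_a|\}$ monitored neighbors.

\subsection{An exact impact with bounded states}\label{sec:tri}
Take a triangle on $\{a,\rho,m\}$ with a common gain $\theta$ and the dominating set $\Mc=\{m\}$. Let the edge $\{a,\rho\}$ carry $v+\eps\sin v$, with $0<\eps<1$, and let the other edges carry $v$. In the variables $v=x_a-x_\rho$ and $\xi=x_\rho-x_m$,
\[
\dot\xi=-(\theta+3)\xi+\eps\sin v,\qquad\dot x_m=-\theta x_m+2\xi+v.
\]
Hence $|\xi|\le\eps/(\theta+3)$. The adversary can impose $v$, and the convex hull of the points $(v,\sin v)$ contains $\Rbb\times\{1\}$. By Lemma~\ref{lem:chat}, it can hold $\sin v$ at $1$ on average while the mean of $v$ steers $x_m$. Therefore
\[
J_\rho(a,\Mc)=\Big(\sqrt\delta+\frac{\eps}{\theta+3}\Big)^2.
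\]
The linear value is $\delta$, whereas this impact does not vanish as $\delta\to0$. For small $\delta$, it suffices to switch $v$ between $\pi/2$ and $-3\pi/2$.

\section{Conclusion}\label{sec:concl}
The dominating-set guarantee is not robust to nonlinearity in the couplings. With a common passive coupling of order $q>2$ and equal gains, an energy monitor protects only its own cell of an almost equitable partition. With generic, nearly linear couplings, the monitors must separate the attack vertex from the target, and the limiting game has an explicit solution. Amplitude monitors on a vertex cover bound the impact for all passive couplings, and the attacks above show that neither requirement can be dropped in general. Two questions remain open: the admissible sets for growth orders $1<q\le2$, and the dependence of the impact on a finite attack energy.

\appendices
\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
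Call $S\subseteq\Vc$ \emph{resolved} if it is partitioned into cells $P$ such that $\one_P\in X$ and every $x\in X$ is constant on $P$. The set $\{a\}$ is resolved. We show that a nonempty resolved set $S\ne\Vc$ can be enlarged by adding cells.

Let $X'=\{x\in X:x_S=0\}$. Setting the entries in $S$ to zero amounts to subtracting a combination of the vectors $\one_P$, so it maps $X$ onto $X'$. By connectivity, some cell $P\subseteq S$ has a neighbor outside $S$. Let the vector $d$ equal $d_P$ outside $S$ and zero on $S$. Its support $W$ is nonempty.

Fix $x\in X'$. Let $\gamma(t)\in X'$ be $\Phi(\one_P+tx)$ with the entries in $S$ set to zero. For small $|t|$ and $i\notin S$,
\[
\gamma_i(t)=d_i(1-tx_i)^q+\phi(t)\sum_{j\notin P}w_{ij}\phi(x_j-x_i).
\]
The function $\phi(t)$ is odd, and it is $o(t)$ because $q>1$. Hence $\gamma(0)=d$, $\gamma'(0)=-q\,d\,x$, and
\[
\lim_{t\to0}\frac{\gamma(t)+\gamma(-t)-2\gamma(0)}{t^2}=q(q-1)\,d\,x^2.
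\]
Since $X'$ is closed, it contains $d$, $d\,x$, and $d\,x^2$ for every $x\in X'$.

In particular, $X'$ is invariant under multiplication by $d$, and hence by any polynomial in $d$. Choose a polynomial that takes the value $1/d_i$ at $d_i$ for all $i\in W$. Multiplying by it shows that $\one_W$, $\one_Wx$, and $\one_Wx^2$ lie in $X'$.

Thus $\{\one_Wx:x\in X\}$ is contained in $X$. As a subspace of $\Rbb^W$, it contains the constants and is closed under squares, hence under products. By polynomial interpolation it contains the indicator of every level set of each of its elements. Taking products, it is spanned by the indicators of a partition of $W$. Therefore $S\cup W$ is resolved.

It follows that $\Vc$ is resolved, so $X$ is the cell space of a partition with the cell $\{a\}$. For each cell $P$, the vector $\Phi(\one_P)\in X$ equals $d_P$ outside $P$. So $d_P$ is constant on every other cell, and the partition is almost equitable. It refines $\Pc_a$, which gives $X\supseteq X_a$.

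\section{Proof of Lemma~\ref{lem:jump}}\label{app:jump}
We use the scaling argument of \cite{JK,GHM} and keep track of the $\Lc_p$ cost. The definition of a jump covers every initial state, so concatenation shows that a sum of jumps is a jump. Hence
\[
X=\{h: sh\text{ is a jump for every }s\in\Rbb\}
\]
is a subspace. It contains $e_a$: under $\zeta=s/\tau$ on $[0,\tau]$, the state stays bounded as $\tau\to0$ and $x(\tau)\to x^0+se_a$.

Let $h\in X$, fix $x^0$, and let $R$ be large. First perform the jump $Rh$ with tolerance $1/R$. Next set $\zeta=0$ for a time $R^{-q}$. During this phase, write the state at elapsed time $R^{-q}s$ as $Rh+y(s)$, $0\le s\le1$. Then
\[
\frac{dy}{ds}=R^{-q}F(Rh+y),\qquad|y(0)-x^0|<1/R.
\]
By Assumption~\ref{as:super}, the right side of the differential equation tends to $c\,\Phi(h)$ as $R\to\infty$, uniformly for bounded $y$. The self-loop terms vanish in the limit because $q>1$. So $y$ stays bounded and $y(1)\to x^0+c\,\Phi(h)$. This phase contributes $O(R^{p-q})\to0$ to $\int|x|^p$. Finally, perform the jump $-Rh$ with tolerance $1/R$.

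This shows that $c\,\Phi(h)$ is a jump. Since $\Phi(sh)=\phi(s)\Phi(h)$ and $\phi$ is onto, $\Phi(h)\in X$. Lemma~\ref{lem:inv} now gives $X\supseteq X_a$.

\section{Proof of Proposition~\ref{prop:rand}}\label{app:rand}
The argument adapts degree refinement \cite{BES}, using no edge counts within a cell. The graph is connected with probability tending to one. Fix $a$, and put $U=\Nc_a$ and $U'=\Vc_{-a}\setminus U$. Both are unions of cells of $\Pc_a$. Except with exponentially small probability, both have at least $N/3$ vertices. Condition on these sets.

The numbers $d_{U'}(i)$, $i\in U$, are independent binomial variables with point probabilities $O(N^{-1/2})$. Their level sets are unions of cells. Let $k=\lceil4\log_2N\rceil$. If there are at most $k$ level sets, then four of the first $k+4$ variables repeat an earlier value. This has probability $O(k^8N^{-2})$.

Otherwise, condition also on the edges between $U$ and $U'$. Two vertices of $U$ can share a cell only if they lie in one level set and have equally many neighbors in each of the other level sets. There are at least $k$ such equalities. They depend on disjoint sets of unexposed edges, and each has probability at most $1/2$. So they all hold with probability at most $N^{-4}$.

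The same argument applies to $U'$. A union bound over $a$ and over pairs of vertices gives a failure probability $O(k^8/N)$. The last claim follows from Theorem~\ref{th:impact}, with any $\rho\notin\Mc$ and $a\ne\rho$.

\section{Proof of Proposition~\ref{prop:amp}}\label{app:amp}
For 1), assume $\rho\notin\Mc$ and let $U$ be its component in $\Gc-\Mc$. Then $a\notin U$ and $\partial U\subseteq\Mc$. Suppose that $\max_{i\in U}|x_i|$ reaches some $\sigma'>\sigma$ for the first time, at a vertex $i$. At that time $x_if_{ij}(x_j-x_i)\le0$ for every neighbor $j$. Hence $x_i\dot x_i<0$, a contradiction.

For 2), suppose that $\max_{j\ne a}|x_j|$ first reaches $2\sigma$ at time $t^*$. Until then, each coupling term not involving $a$ has modulus at most $f(4\sigma)$. If $a\in\Mc$, so do the terms involving $a$. Hence, for $j\ne a$, we have $|x_j|\le\Delta f(4\sigma)/\theta<\sigma$ whenever $a\in\Mc$ or $j\notin\Nc_a$.

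In the remaining case, $j\in\Nc_a$ and some monitor $m$ is adjacent to $a$. The difference $\xi=x_j-x_m$ satisfies $\xi\,(f(x_a-x_j)-f(x_a-x_m))\le0$. Therefore $|\xi|\le2\Delta f(4\sigma)/\theta<\sigma$. In all cases $|x_j(t^*)|<2\sigma$, a contradiction.

\section{Proof of Lemma~\ref{lem:chat}}\label{app:chat}
Fix $\eta'>0$. Divide $[0,T]$ into intervals on which $b$ and all functions $G(v,\cdot)$ vary by at most $\eta'$. At the left endpoint $t_k$ of each interval, choose a finite convex combination $\sum_l\mu_lG(v_l,t_k)$, with $v_l\in Z$, within $\eta'$ of $b(t_k)$. On that interval, cycle $n'$ times through the values $v_l$, spending the fraction $\mu_l$ of each cycle at $v_l$.

For the resulting step function, the integral in the lemma is at most $3\eta'T+O(1/n')$, uniformly in $t$. Choose $\eta'$ small and then $n'$ large. Finally, interpolate smoothly on small neighborhoods of the discontinuities, and from the value zero near $t=0$. The function is bounded, so this changes the integral by an arbitrarily small amount.

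\section{Proof of Theorem~\ref{th:local}}\label{app:local}
Fix $a$ and let $y=x_{\Vc_{-a}}$.

\textit{Necessity.} By the Lipschitz property, there is $\Lambda>0$ such that $|\dot y-g_a(x_a)|\le\Lambda|y|$. Let $a\notin\Mc$ and $0\neq z\in H_a$, and let $\tau<T$ satisfy $\Lambda\tau\le1/4$. The adversary waits until $T-\tau$, and we measure time $t$ from that instant. By Lemma~\ref{lem:chat}, it can impose $x_a$ so that
\[
\Big|\int_0^tg_a(x_a)\,ds-tz\Big|\le\Lambda\tau^2|z|,\qquad0\le t\le\tau.
\]
Then $\norm y_\infty\le\frac54\tau|z|+\frac14\norm y_\infty$, so $\norm y_\infty\le2\tau|z|$. It follows that $|y(t)-tz|\le3\Lambda\tau^2|z|$. If $|z_\Mc|\le\tau|z|$ and $\tau$ is small, we obtain
\[
\int|y_\Mc|^2\le(1+3\Lambda)^2\tau^5|z|^2,\qquad\int|y|^2\ge\tfrac14\tau^3|z|^2.
\]
If (G) fails, such a $z$ exists for every $\tau$, and the ratio of the two energies is unbounded. If (B) fails, convexity lets us take $z_\Mc=0$ and $|z|=\tau^{-7/4}$. The monitored energy then tends to zero while $\int|y|^2\to\infty$. In both cases, some coordinate $\rho$ carries at least a fraction $1/N$ of the energy along a sequence $\tau\to0$.

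\textit{Sufficiency.} Let $a\notin\Mc$. Condition (B) implies that, for some $K,K_0\ge0$,
\begin{align}
|z|\le K|z_\Mc|+K_0\quad\forall z\in H_a.\label{affine}
\end{align}
Otherwise there are $z^n\in H_a$ with $|z^n|>n(|z^n_\Mc|+1)$. A limit point $\bar z$ of $z^n/|z^n|$ has $\bar z_\Mc=0$. Since $H_a$ is closed, convex, and contains $0$, it contains the ray through $\bar z$, contradicting (B). Under (G), inequality \eqref{affine} holds with $K_0=0$.

With the offset, $\dot y=-\theta_0y+g_a(x_a)+\varrho$. Here $|\varrho|\le\Lambda|y|$ and $|g_a(v)|\le\Lambda|v|$, for some $\Lambda$ independent of $\theta_0$. Write $y=z/\theta_0+\xi$, where
\[
z(t)=\theta_0\int_0^te^{-\theta_0(t-s)}g_a(x_a(s))\,ds .
\]
The weights in this integral have total mass below one, and $0\in H_a$, so $z(t)\in H_a$. Young's inequality gives $\norm\xi\le\Lambda\norm y/\theta_0$. By \eqref{affine},
\[
\norm y\le K\norm{y_\Mc}+(K+1)\norm\xi+K_0/\theta_0.
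\]
For $\theta_0\ge2(K+1)\Lambda$ and every horizon, this yields
\[
\norm y\le2K\sqrt{|\Mc|\delta}+2K_0/\theta_0 .
\]
If $a\in\Mc$, then $\norm y\le\Lambda(\norm{x_a}+\norm y)/\theta_0$, so $\norm y\le\sqrt\delta$ once $\theta_0\ge2\Lambda$. Taking the largest required offset over all $a$ completes the proof.

\begin{thebibliography}{99}
\bibitem{TSJ} A. Teixeira, H. Sandberg, and K. H. Johansson, ``Strategic stealthy attacks: The output-to-output $\ell_2$-gain,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{review} S. C. Anand, A. T. Nguyen, A. M. H. Teixeira, H. Sandberg, and K. H. Johansson, ``Quantifying security for networked control systems: A review,'' arXiv:2510.18645.
\bibitem{NTM} A. T. Nguyen, A. M. H. Teixeira, and A. Medvedev, ``Security allocation in networked control systems under stealthy attacks,'' arXiv:2308.16639.
\bibitem{NAT} A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, ``Scalable and optimal security allocation in networks against stealthy injection attacks,'' arXiv:2411.15319.
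\bibitem{NHT} A. T. Nguyen, A. Hertzberg, and A. M. H. Teixeira, ``Centrality-based security allocation in networked control systems,'' arXiv:2603.27581.
\bibitem{Katz} A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, ``Katz centrality-based security allocation in positive networks,'' arXiv:2608.05360.
\bibitem{KP} A. Khazraei and M. Pajic, ``Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks,'' arXiv:2310.04516.
\bibitem{RJME} A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, ``Controllability of multi-agent systems from a graph-theoretic perspective,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{ZCC} S. Zhang, M. Cao, and M. K. Camlibel, ``Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{AG17} C. O. Aguilar and B. Gharesifard, ``Almost equitable partitions and new necessary conditions for network controllability,'' \emph{Automatica}, vol. 80, 2017.
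\bibitem{AG14} C. O. Aguilar and B. Gharesifard, ``Necessary conditions for controllability of nonlinear networked control systems,'' in \emph{Proc. American Control Conf.}, 2014.
\bibitem{SM} J. Sun and A. E. Motter, ``Controllability transition and nonlocality in network control,'' \emph{Phys. Rev. Lett.}, vol. 110, 2013.
\bibitem{CE} N. Cuneo and J.-P. Eckmann, ``Controlling general polynomial networks,'' \emph{Commun. Math. Phys.}, vol. 328, 2014.
\bibitem{RT} M. Rissel and M. Tucsnak, ``Approximate tracking controllability of systems with quadratic nonlinearities,'' arXiv:2511.12634.
\bibitem{JK} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol. 272, 1985.
\bibitem{AS} A. A. Agrachev and A. V. Sarychev, ``Navier--Stokes equations: Controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol. 7, 2005.
\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog, and J. C. Mattingly, ``Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations,'' \emph{Ann. PDE}, vol. 4, 2018.
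\bibitem{Gam} R. V. Gamkrelidze, \emph{Principles of Optimal Control Theory}. Plenum, 1978.
\bibitem{Karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{BES} L. Babai, P. Erd\H{o}s, and S. M. Selkow, ``Random graph isomorphism,'' \emph{SIAM J. Comput.}, vol. 9, 1980.
\end{thebibliography}
\end{document}
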